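# Lower Bounds for Combinatorial Control Barrier Functions: The Cost of Exact, Continuous and Complete Safety Filters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Combinatorial control barrier functions enforce nested $p$-choose-$r$ logic with a continuous quadratic program that has $p$ inequalities and keeps the safe set exact. The program can be infeasible even when a continuous controller is safe with a margin. We determine the worst-case cost of removing this defect, for specifications that may reuse primitive constraints. For one weighted $p$-choose-$r$ requirement, a program without auxiliary variables whose inequalities each depend monotonically on $\ell$ sorted values needs $2^p/(p^2 3^\ell)$ inequalities, while $p2^{p-1}$ always suffice with $\ell=2$. A deterministic filter that accesses the logic only by evaluating it needs $\binom{p}{\lfloor p/2\rfloor}$ evaluations, up to a factor of four. For linear systems, a polynomial-time filter exists if and only if P = NP, and on explicit examples every continuous safe controller factors integers. If continuity is waived at corners, or an arbitrarily thin layer of the safe set is given up, then $p$ inequalities and $O(p)$ evaluations suffice, for a fixed ratio of speed to margin.

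**Index Terms:** Constrained control, control barrier functions, computational complexity.

## I. Introduction

A safety filter corrects a desired input just enough to keep a system in a safe set. Control barrier functions (CBFs) turn this task into a quadratic program (QP) with one inequality per constraint [2]. Such a filter is useful only if the program is feasible and small enough to solve online.

Both requirements become delicate when constraints are combined by logic. Min/max compositions are exact but nonsmooth [3], and smooth approximations alter the safe set [4]. A continuous QP for nested unions and intersections is given in [5]. Ong, Lee, Molnar, Panagou and Ames [1] treat nested $p$-choose-$r$ logic with an exact, continuous filter that has only $p$ inequalities. They assume feasibility and leave its characterization open. Follow-up work adds an auxiliary variable, after which only the constraints that attain the value of the composite barrier must be compatible [6], [7]. This is still more than safety requires, because such a constraint may have no effect on the safe set near the current state.

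The closest hardness results concern recognizing these constraints. It is NP-hard to decide whether a piece of a max-min function is essentially active [8], or whether a variable of a monotone formula is relevant [9]. These facts do not bound the cost of a filter. A filter never has to answer such questions, since it may enforce superfluous constraints whenever they do not conflict. We know of no earlier lower bound for combinatorial safety filters.

In this paper, we ask what it costs to make the filter of [1] *complete*, meaning that it succeeds whenever the constraints that matter can be met with a margin. We show that the combinatorial blow-up avoided in [1] then returns. We measure it in inequalities (Theorem 1), in evaluations of the logic (Theorem 2), and in running time (Theorem 3). The first two bounds are unconditional within their models of a filter, and the third holds for arbitrary algorithms unless P = NP. All three concern static feedback and specifications that may reuse primitives. Without reuse there is no blow-up (Remark 2). Finally, a slight relaxation of either exactness or continuity restores linear cost when the ratio of speed to margin is fixed (Theorem 4).

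## II. Background

### A. Combinatorial control barrier functions

Consider the system
$$\dot x=f(x)+g(x)u,\qquad x\in\mathbb R^n,\quad u\in U,\tag{1}$$
with $f,g$ continuous and $U\subseteq\mathbb R^m$ nonempty, closed and convex. The *primitives* $h_1,\dots,h_p$ are continuously differentiable. We write $y(x)=(h_1(x),\dots,h_p(x))$ and $\dot h_k(x,u)=\nabla h_k(x)\cdot(f(x)+g(x)u)$. We also write $[p]=\{1,\dots,p\}$ and $S+k=S\cup\{k\}$.

Let $\max^r$ return the $r$-th largest entry of a list. A *pivot* is a function $\Phi:\mathbb R^p\to\mathbb R$ built from the coordinates by nesting such operators. Arguments may be shared or repeated. In the syntax of [1], repetition is obtained from a level of 1-choose-1 operators.

The *logic* of $\Phi$ is $\mathcal F=\{S\subseteq[p]:\Phi(\mathbf 1_S)=1\}$. It is closed under supersets, contains $[p]$, and omits $\emptyset$. Sorting commutes with thresholding, so
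$$\Phi(y)\ge\tau\iff\{j:y_j\ge\tau\}\in\mathcal F,\qquad \Phi(y)>\tau\iff\{j:y_j>\tau\}\in\mathcal F.\tag{2}$$

A *problem* consists of a system, primitives and a pivot. Its barrier is $h(x)=\Phi(y(x))$ and its safe set is $\mathcal C=\{h\ge0\}$. A controller $\kappa$ is *safe* if the closed loop has a solution from every point of $\mathcal C$ and no such solution leaves $\mathcal C$. Given a continuous desired controller $\kappa_{\rm d}$ and an extended class-$\mathcal K$ function $\alpha$, the filter of [1] minimizes $\|u-\kappa_{\rm d}(x)\|^2$ subject to
$$\dot h_k(x,u)\ge-\alpha\big(h(x)+|h_k(x)-h(x)|\big),\qquad k\in[p].\tag{3}$$

### B. Decisive constraints

A *swing* for $k$ is a set $S\notin\mathcal F$ with $S+k\in\mathcal F$. By (2), it satisfies $\min_{j\in S+k}y_j\le\Phi(y)\le\max_{j\notin S}y_j$. Define
$$d_{k,S}(y)=\max\Big\{\Phi(y)-\min_{j\in S+k}y_j,\ \max_{j\notin S}y_j-\Phi(y)\Big\},\qquad d_k(y)=\min_S d_{k,S}(y),$$
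where $S$ ranges over the swings for $k$, and $d_k=\infty$ if there are none. We call $k$ *decisive* when $d_k=0$. This is the logical counterpart of an essentially active index [10]. We use three facts.

- **(D1)** $d_k(y)\le\tau$ if and only if $|y_k-\Phi(y)|\le\tau$ and some swing $S$ for $k$ satisfies $\{j:y_j>\Phi(y)+\tau\}\subseteq S\subseteq\{j:y_j\ge\Phi(y)-\tau\}$.
- **(D2)** $d_k$ is continuous. Adding to $y$ a vector with entries in $[0,\mu]$ changes it by at most $\mu$.
- **(D3)** At every $y$, some index is decisive.

The first restates the definition. The second holds because every pivot increases by an amount in $[0,\mu]$. For the third, insert the indices in decreasing order of $y_j$ until the set enters $\mathcal F$. The last index inserted is decisive.

**Definition 1** *(Solvable Problem).* For $\delta>0$, a problem is *$\delta$-solvable* if, at every $x$ with $|h(x)|\le\delta$, some $u\in U$ satisfies $\dot h_k(x,u)\ge\delta$ for all $k$ with $d_k(y(x))\le\delta$.

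The next two statements adapt standard arguments for nonsmooth barriers [3], [5], [11]. They show that decisive constraints must be enforced, and that enforcing them is enough.

**Lemma 1** *(Necessity).* Let $\kappa$ be safe and continuous on $\mathcal C$. Suppose that $h(x)=0$ and that the primitives vanishing at $x$ have linearly independent gradients there. Then $\dot h_k(x,\kappa(x))\ge0$ for every decisive $k$.

*Proof.* Take a swing $S$ with $d_{k,S}=0$. At $x$ we have $h_j\ge0$ on $S+k$ and $h_j\le0$ off $S$. By independence, there are points $x'$ arbitrarily close to $x$ at which $h_k=0$, $h_j>0$ on $S$, and $h_j<0$ off $S+k$. Near $x'$, the set $\mathcal C$ coincides with $\{h_k\ge0\}$. Safety gives $\dot h_k(x',\kappa(x'))\ge0$. Let $x'\to x$. ∎

For the converse, take indices $k_i\in[p]$ and weights $w_i(x)\in[0,1]$, and consider
$$\kappa(x)=\operatorname*{argmin}_{u\in U}\|u-\kappa_{\rm d}(x)\|^2\quad\text{s.t.}\quad w_i(x)\big(\dot h_{k_i}(x,u)-\delta/2\big)\ge w_i(x)-1\ \ \forall i.\tag{4}$$
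Call the weights *admissible* if $w_i>0$ implies $|h|\le\delta$ and $d_{k_i}\le\delta$. For a $\delta$-solvable problem and admissible weights, the input in Definition 1 satisfies every inequality strictly. Where $|h|>\delta$, so does any input. A parametric projection with continuous data and a strictly feasible point has a continuous solution [12]. Hence $\kappa$ is continuous on every open set on which the weights are.

Let $\chi(s)=\max\{0,\min\{1,2-2s\}\}$, which equals 1 for $s\le1/2$ and 0 for $s\ge1$.

**Proposition 1** *(Sufficiency).* For a $\delta$-solvable problem, (4) is continuous and safe with either of these choices:

(a) one inequality for each $k$, with weight $\chi(\max\{|h|,d_k\}/\delta)$;

(b) one inequality for each $k$ and each swing $S$ for $k$, with weight $\chi(\max\{|h|,d_{k,S}\}/\delta)$.

*Proof.* The weights are admissible and continuous. Along a solution, let $t$ be a time at which $h(x(t))$ is differentiable and $|h|\le\delta/2$. By (D3), some $k$ is decisive along a sequence of times decreasing to $t$, and by (D2) also at $t$. At all these times $h=h_k$, so $\frac{d}{dt}h=\dot h_k$ at $t$. An inequality for $k$ has weight 1, so this derivative is at least $\delta/2$. Thus $h$ cannot become negative. ∎

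**Remark 1** *(Solvability and Robust Safety).* Suppose that $\{|h|\le\delta_0\}$ is compact for some $\delta_0>0$, and that the independence condition of Lemma 1 holds on $\{h=0\}$. Let a continuous $\kappa$ remain safe under all small constant additive disturbances. Applying Lemma 1 with a disturbance along $-\nabla h_k$ gives $\dot h_k(x,\kappa(x))>0$ whenever $h=d_k=0$. By compactness, the problem is $\delta$-solvable for some $\delta$. So Definition 1 covers all robustly safe problems of this kind. •

**Remark 2** *(Logic Without Reuse).* If $\Phi$ is a tree that uses each primitive once, then
$$d_k(y)=\max_v|\Phi_v(y)-\Phi(y)|,$$
where $\Phi_v$ ranges over the nodes on the path from leaf $k$ to the root. Indeed, $S\not\ni k$ is a swing exactly when it makes $r-1$ off-path arguments true at each $\max^r$ on the path. These arguments depend on disjoint sets of primitives. So the swing in (D1) exists exactly when, at each such node, at most $r-1$ of them exceed $\Phi+\tau$ and at least $r-1$ reach $\Phi-\tau$. Given $|y_k-\Phi|\le\tau$, induction up the path shows that this is equivalent to $|\Phi_v-\Phi|\le\tau$ for all $v$.

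For trees, Proposition 1(a) is therefore efficient. For a single unweighted $p$-choose-$r$ operator, $d_k$ is the term $|h_k-h|$ in (3). •

## III. The Number of Inequalities

Reuse arises as soon as agents count unequally toward a requirement.

**Example 1** *(Weighted Quorum).* Four agents have capabilities $2,4,6,1$, and those inside a region must have total capability at least 7. The pivot is $\max^7$ of a list that repeats each $h_k$ according to its capability. Near $y=(1,-1,0,0)$, the safe set is $\{h_3\ge0\}$ and agent 4 is irrelevant. Yet $h_4=h=0$ there, so (3) demands $\dot h_4\ge0$, as do the filters of [6], [7]. •

The authors of [1] suggest improving feasibility by replacing the absolute value in (3) with another function. We allow this, and also allow more inequalities and more sorting.

**Definition 2** *(Pivot Filter).* A *pivot inequality of arity $\ell$* has the form
$$\dot h_k(x,u)\ge-\beta\big(h(x),\pi_1(y(x)),\dots,\pi_\ell(y(x))\big),$$
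where $\pi_1,\dots,\pi_\ell$ are pivots of any size and $\beta:\mathbb R^{\ell+1}\to\mathbb R\cup\{+\infty\}$ is any function. It is *monotone* if $\beta(0,s')\le\beta(0,s)$ whenever each $s_i'$ lies between $0$ and $s_i$.

A *pivot filter* minimizes $\|u-\kappa_{\rm d}(x)\|^2$ over $u\in U$ subject to $N$ such inequalities, each with its own $k$, $\beta$ and pivots. It is monotone if they all are. It *solves* a problem if, for $\kappa_{\rm d}=0$, it is feasible on $\mathcal C$ and its minimizer is safe and continuous on $\mathcal C$.

The filter may be tailored to the problem. The filter (3) is monotone, with $N=p$ and $\ell=1$. Proposition 1(b) gives a monotone filter with $N\le p2^{p-1}$ and $\ell=2$ for every solvable problem. Its inequalities use $\pi_1=\min_{j\in S+k}y_j$, $\pi_2=\max_{j\notin S}y_j$ and $\beta=1/w-1-\delta/2$. That filter simply lists all combinations, and we show that this is nearly optimal.

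**Theorem 1** *(Blow-Up in Inequalities).* There are $\frac14$-solvable problems with $U=[-2,2]$, whose primitives are the state coordinates and are individually CBFs, with the following properties.

(i) For each $p\ge3$, there is one whose pivot is a single $\max^r$ of a list of at most $p^2$ primitives, with repetitions. Every monotone pivot filter of arity $\ell$ that solves it has
$$N\ge\frac{2^p}{p^2\,3^\ell}.$$

(ii) For each odd $p\ge5$, there is one with a two-level pivot. Every pivot filter of arity $\ell$ that solves it, monotone or not, has
$$N\ge\frac{2^{p/2}}{p\,3^\ell}.$$

*Proof.* We use the fooling-set method of communication complexity [13].

*The system.* Let $h_k=x_k$, and single out the index $a=p$. Given the pivot, put $\gamma(x)=1-\chi(d_a(x))$ and
$$\dot x_a=-1+u,\qquad \dot x_j=1-2\gamma(x)u\quad(j\ne a).\tag{5}$$
The input $u=2$ gives $\dot x_a=1$, and $u=0$ gives $\dot x_j=1$, so each primitive is a CBF. The problem is $\frac14$-solvable: use $u=2$ where $d_a\le\frac14$, since $\gamma=0$ there, and use $u=0$ elsewhere.

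*Good and bad states.* Consider states $x\in\{-1,0,1\}^p$ with $x_a=h(x)=0$. Call such a state *good* if $a$ is decisive and *bad* otherwise. Let $\kappa$ be a pivot filter that solves the problem.

At a bad state, $d_a$ is a positive integer, so $\gamma=1$. Some $j\ne a$ is decisive by (D3), and Lemma 1 gives $\kappa\le\frac12$. The inequalities with $k=a$ read $u\ge1-\beta$. All of them therefore have $\beta>0$ at a bad state.

At a good state, Lemma 1 gives $\kappa\ge1$. Here $\gamma=0$, so only the inequalities with $k=a$ involve $u$. Since $\kappa$ minimizes $u^2$, one of them has $\beta\le0$. *Label* the state by one such inequality and the values of its $\ell$ pivots. These values lie in $\{-1,0,1\}$, so there are at most $N3^\ell$ labels.

*Mixing two good states.* Let $x',x''$ be good states with the same label. Let $x\in\{-1,0,1\}^p$ satisfy
$$\{j:x_j=1\}\subseteq\{j:x'_j=1\},\qquad\{j:x_j=-1\}\subseteq\{j:x''_j=-1\}.\tag{6}$$
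For any pivot $\pi$, (2) shows that $\pi(x)=1$ implies $\pi(x')=1$, and that $\pi(x)=-1$ implies $\pi(x'')=-1$. The converses hold if both inclusions are equalities. Thus, if $\pi(x')=\pi(x'')=s$, then $\pi(x)\in\{0,s\}$, and $\pi(x)=s$ in the case of equality.

In particular, $x_a=h(x)=0$. If the labeling inequality is monotone, or if (6) holds with equality, that inequality has $\beta\le0$ at $x$. In either case $x$ cannot be bad, so it is good.

*Part (i).* Let $q=p-1$. Choose $c$ to maximize the size of
$$\mathcal S=\Big\{S\subseteq[q]:\sum_{j\in S}j=c\Big\},$$
a constant-sum family like those used in coding theory [14]. There are $q(q+1)/2+1\le p^2/2$ possible sums, so $|\mathcal S|\ge2^p/p^2$.

Let $\Phi$ be $\max^{2c+1}$ of the list that contains $x_a$ once and each $x_j$, $j\in[q]$, exactly $2j$ times. The swings for $a$ are precisely the members of $\mathcal S$. For $S\in\mathcal S$, let $x^S$ equal $1$ on $S$, $0$ at $a$, and $-1$ elsewhere. This state is good.

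Suppose that distinct $S,S'\in\mathcal S$ give the same label. Let $i$ be the least element of their symmetric difference, say $i\in S\setminus S'$. Let $x$ equal $1$ on $(S\cap S')+i$, $-1$ on $[q]\setminus(S'+i)$, and $0$ elsewhere. Then (6) holds with $x'=x^S$ and $x''=x^{S'}$, so $x$ is good.

By (D1), some member of $\mathcal S$ has the form $(S'+i)\setminus R$ with $R\subseteq S'\setminus S$. The elements of $R$ must sum to $i$. This is impossible, because $i>0$ and every element of $S'\setminus S$ exceeds $i$. The labels are therefore distinct, and $N3^\ell\ge|\mathcal S|$.

*Part (ii).* Write $p=2q+1$, $x=(v,z,x_a)$ with $v,z\in\mathbb R^q$, and $\nu=\lfloor q/2\rfloor$. Let
$$\Phi=\max\Big\{\max{}^{\nu+1}\{z_1,\dots,z_q,x_a\},\ \max_{i\in[q]}\ \max{}^{\nu+1}\{v_i,\ z_j\ (j\ne i)\}\Big\}.$$
A set not containing $a$, with parts $S_v,S_z\subseteq[q]$, is a swing for $a$ exactly when $|S_z|=\nu$ and $S_v\subseteq S_z$.

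For $\nu$-element sets $T,T'\subseteq[q]$, let $x^{T,T'}=(\mathbf 1_T,\ \mathbf 1_{T'}-\mathbf 1,\ 0)$. Each $x^{T,T}$ is good. If $x^{T,T}$ and $x^{T',T'}$ have the same label, then $x^{T,T'}$ satisfies (6) with equality, so it is good. Now (D1) gives $T\subseteq S_v\subseteq S_z\subseteq T'$, and hence $T=T'$. Therefore
$$N3^\ell\ge\binom q\nu\ge\frac{2^q}{q+1}\ge\frac{2^{p/2}}p.\qquad∎$$

For fixed $\ell\ge2$, the worst-case size of a monotone pivot filter is thus $2^p$ up to polynomial factors. A filter of polynomial size needs arity $\Omega(p)$, even without monotonicity. The proof never uses the input bound, so it also applies to $U=\mathbb R$, as in [1].

## IV. Arbitrary Filters for Nested Logic

Theorem 1 does not cover auxiliary decision variables, and Proposition 1(a) evades it by moving the work into the computation of $d_k$. We now drop all restrictions on the form of the controller. Both lower bounds below use the dynamics
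$$\dot z_j=1,\qquad\dot x_a=-1+u,\qquad\dot x_b=-1-u,\qquad u\in[-2,2],\tag{7}$$
with the coordinates as primitives. One may picture $(x_a,x_b)$ as a vehicle that must pass an obstacle on one side. By Lemma 1, a continuous safe controller has $\kappa\ge1$ where $h=d_a=0$, and $\kappa\le-1$ where $h=d_b=0$.

The filter (3) uses the logic only through one evaluation of $\Phi$. We first count how many evaluations are needed.

**Definition 3** *(Black-Box Filter).* A *black-box filter* is a deterministic procedure that knows the system, the primitives and $\delta$. Given $x$, it evaluates $\Phi$ at adaptively chosen vectors and returns an input $\kappa(x)$. It is *complete* if $\kappa$ is safe and continuous on $\mathcal C$ whenever the problem is $\delta$-solvable.

**Theorem 2** *(Blow-Up in Evaluations).* Let $p\ge4$ and $B=\binom p{\lfloor p/2\rfloor}$. Every system has a complete black-box filter that uses at most $B$ evaluations. For (7) with $\delta=\frac14$, every complete black-box filter uses more than $B/4$ evaluations in the worst case. This remains true if $\Phi$ is promised to have at most two levels and size $O(p)$.

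*Proof.* The subsets of $[p]$ can be partitioned into $B$ chains [15]. For each chain, choose a vector whose superlevel sets include its members. By (2), one evaluation decides which members belong to $\mathcal F$. So $B$ evaluations determine $\mathcal F$, and Proposition 1(a) applies.

For the lower bound, we hide one set in the middle layer, as in the classical bound for learning monotone functions [16]. Let $z\in\mathbb R^q$ with $q=p-2$, and let $\nu=\lfloor q/2\rfloor$. For a $\nu$-element set $T\subseteq[q]$ and $e\in\{a,b\}$, put
$$\Phi_0=\max{}^{\nu+1}\{z_j\}_{j\in[q]},\qquad\Phi_{T,e}=\max\big\{\Phi_0,\ \min\{x_e,\ z_j\ (j\in T)\}\big\}.$$
Each of these problems is $\frac14$-solvable with the constant input $2$ or $-2$, since at most one of $a,b$ has a swing. For $\Phi_{T,e}$, the set $T$ is a swing for $e$, so $e$ is decisive at the origin.

If $\Phi_{T,e}$ and $\Phi_0$ differ at a vector, then $T$ is the set of indices $j$ with $z_j>\Phi_0$. Each evaluation therefore distinguishes at most one $T$ from $\Phi_0$.

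Run the filter at the origin on $\Phi_0$. If it makes fewer than $\binom q\nu$ evaluations, some $T$ is never distinguished. The filter then returns the same input for $\Phi_{T,a}$ and $\Phi_{T,b}$. That input must be both at least $1$ and at most $-1$, a contradiction. Finally,
$$\binom q\nu=\frac{\lfloor p/2\rfloor\lceil p/2\rceil}{p(p-1)}\,B>\frac B4.\qquad∎$$

Next we let the algorithm read the specification. A problem is *linear* if $f$ and the primitives are affine, $g$ is constant, $U$ is a box, and all data are rational. Its pivot is given as a nested expression.

**Theorem 3** *(Blow-Up in Time).*

(i) The following holds if and only if P = NP. There is a polynomial-time algorithm that takes $\delta$, a $\delta$-solvable linear problem and a rational $x\in\mathcal C$, and returns $\kappa(x)$ to within $\frac12$. Here $\kappa$ depends only on the problem and $\delta$, and is safe and continuous on $\mathcal C$.

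(ii) Let $\mathcal A,\mathcal B$ be disjoint NP languages over $\{\pm1\}$. In time polynomial in $q$, one can construct a $\frac14$-solvable linear problem $\Pi_q$ with explicit states $x^\sigma$, $\sigma\in\{\pm1\}^q$, such that every safe controller continuous on $\mathcal C$ satisfies
$$\kappa(x^\sigma)\ge1\ \ (\sigma\in\mathcal A),\qquad\kappa(x^\sigma)\le-1\ \ (\sigma\in\mathcal B).$$

Both hardness statements need only one input, $\delta=\frac14$ and two-level pivots.

*Proof.* We build on the textbook reduction from satisfiability to independent set [17]. Let $\psi_a(\sigma,\omega)$ and $\psi_b(\sigma,\omega)$ be CNF formulas with $r_a$ and $r_b$ nonempty clauses. Assume that no $\sigma\in\{\pm1\}^q$ makes both satisfiable in $\omega$.

*The problem.* For $e\in\{a,b\}$, let $J_e$ index the literal occurrences in $\psi_e$. Take (7) with one coordinate $z_j$ for each $j\in J_a\cup J_b$, and let this primitive carry the corresponding literal. Add states $s\in\mathbb R^q$ with $\dot s=-s$. Add the primitives $1+s_i$ and $1-s_i$, carrying the literals $\sigma_i=1$ and $\sigma_i=-1$.

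Two primitives *conflict* if they carry opposite literals or come from the same clause. Define
$$h=\max\Big\{\max_{i,j\text{ conflict}}\min\{h_i,h_j\},\ \ \max{}^{r_a+1}\{h_j\}_{j\in J_a+a},\ \ \max{}^{r_b+1}\{h_j\}_{j\in J_b+b}\Big\}.$$

*Solvability.* Let $|h(x)|\le\frac14$, and choose $\sigma$ with $\sigma_is_i\ge0$ for all $i$. Suppose that $d_a\le\frac14$. The swing $S$ given by (D1) contains every primitive larger than $\frac12$, and so contains each $1+\sigma_is_i$. It has no conflict and contains exactly $r_a$ elements of $J_a$. It therefore selects one literal from each clause of $\psi_a$, consistently with each other and with $\sigma$. Hence $\psi_a(\sigma,\cdot)$ is satisfiable. The same argument applies to $b$, so $d_a$ and $d_b$ are not both at most $\frac14$.

Choose $u=2$ if $d_a\le\frac14$, and $u=-2$ otherwise. It remains to check the other primitives. We have $\dot z_j=1$. A primitive $h_k=1\pm s_i$ with $d_k\le\frac14$ has $h_k\le\frac12$, so $\dot h_k=1-h_k\ge\frac12$. The problem is $\frac14$-solvable.

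*Forced inputs.* Let $x^\sigma$ have $s=\sigma$ and all other coordinates zero. The primitives $1+\sigma_is_i$ equal $2$ there. All others vanish and have independent gradients.

Suppose that $\omega$ satisfies $\psi_a(\sigma,\cdot)$. Let $S$ consist of the $q$ positive primitives and one true literal occurrence from each clause of $\psi_a$. Then $S$ is a swing for $a$, and $h=d_{a,S}=0$ at $x^\sigma$. Lemma 1 gives $\kappa(x^\sigma)\ge1$. Symmetrically, $\kappa(x^\sigma)\le-1$ if $\psi_b(\sigma,\cdot)$ is satisfiable.

Part (ii) follows by taking for $\psi_a,\psi_b$ the Cook–Levin formulas of $\mathcal A,\mathcal B$.

*Part (i).* Suppose that the algorithm exists. We apply Selman's self-reduction argument [18]. Given a CNF formula $\psi$ and a variable $\omega_i$, use the construction with $q=0$, $\psi_a=\psi\wedge\omega_i$ and $\psi_b=\psi\wedge\neg\omega_i$. Run the algorithm at the origin, stopping it at its polynomial time bound. Replace $\psi$ by $\psi_a$ if the output is positive, and by $\psi_b$ otherwise.

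If exactly one of the two formulas is satisfiable, the problem is solvable and we keep that formula. If both are, either choice preserves satisfiability. After treating every variable, we have a satisfying assignment if one exists, and we can check it. Thus P = NP.

Conversely, assume P = NP. The condition in (D1) is an NP predicate, and a finite $d_k$ is one of the numbers $|y_j-\Phi(y)|$. So the weights in Proposition 1(a) are computable in polynomial time. The resulting rational convex QP, with $\kappa_{\rm d}=0$, is solvable in polynomial time [19]. ∎

**Example 2** *(Controllers That Factor).* Let $\mathcal A$ and $\mathcal B$ encode the pairs $(M,i)$ for which the $i$-th bit of the least prime factor of $M$ is $1$ and $0$, respectively. A prime factorization certifies either case, so these are disjoint NP languages. The signs of any continuous safe controller for $\Pi_q$ then spell out factors of integers. Unlimited offline design does not help: polynomial-size Boolean circuits evaluating such controllers to within $\frac12$ would give polynomial-size circuits for factoring. Disjoint NP pairs were linked to cryptography in [20], and factoring is used in a similar way for SAT backbones in [21]. •

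## V. Linear Cost for Relaxed Filters

The lower bounds use both exactness and continuity at *corners*, the states where $h=0$ and at least two primitives vanish. We show that relaxing either requirement removes the blow-up. The construction averages shifted copies of the pivot, only a few of which can be degenerate at once. This device is borrowed from Kolmogorov's superposition theorem [22].

**Theorem 4** *(Relaxed Filters).* Consider a $\delta$-solvable problem with $p\ge2$ and $U$ compact. Let $V\ge\delta$ satisfy $|\dot h_k(x,u)|\le V$ whenever $|h_k(x)|\le2\delta$ and $u\in U$. Put $L=\lceil8pV/\delta\rceil$. Given $V$, each of the following is achieved by a QP (4) with $p$ inequalities and $L+1$ evaluations of $\Phi$.

(i) The controller is continuous except at corners, and every Krasovskii solution starting in $\mathcal C$ stays in $\mathcal C$.

(ii) For any chosen $\varepsilon\in(0,\delta/2)$, the controller is continuous everywhere and renders forward invariant a closed set $\mathcal C_\varepsilon$ with $\{h\ge\varepsilon\}\subseteq\mathcal C_\varepsilon\subseteq\mathcal C$.

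*Proof.* Let $\eta=p^{-L-1}/L$. For $i\in[L]$ and $k\in[p]$, define
$$y^i_k=h_k+k\,p^i\eta\,|h|,\qquad\Psi=\frac1L\sum_{i=1}^L\Phi(y^i),\qquad\rho_k=\max_{i\in[L]}\ \min_{j\ne k}|y^i_j-\Phi(y^i)|.$$
Every shift lies in $[0,|h|/L]$. Hence $h\le\Psi\le h+|h|/L$, and $\Psi$ has the same sign as $h$. Use the weights
$$w_k=\chi(|h|/\delta)\,\min\{1,\ \rho_k/(\eta|h|)\}.$$
When $h=0$, the last factor is taken to be $1$ if $\rho_k>0$ and $0$ otherwise.

*Feasibility and continuity.* If $w_k>0$, then $|h|<\delta$, and for some $i$ only the $k$-th coordinate of $y^i$ equals $\Phi(y^i)$. By (D3), $k$ is decisive at $y^i$. By (D2), $d_k(y)\le|h|/L\le\delta$. So the weights are admissible.

They are continuous where $h\ne0$. Near a point where $h=0$ and only $h_k$ vanishes, $w_k=1$ and all other weights are zero. Thus $\kappa$ is continuous off the corners.

*Few copies have ties.* Fix $x$ with $h\ne0$. Call $i$ *tied* if two coordinates of $y^i$ differ by less than $\eta|h|$. We claim that fewer than $p$ copies are tied.

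Otherwise, choose one such pair of coordinates for each tied copy and view it as an edge on $[p]$. The resulting multigraph has a cycle $k_1,\dots,k_\lambda,k_{\lambda+1}=k_1$ with $\lambda\le p$, whose edges come from distinct copies $i_1,\dots,i_\lambda$. Summing the differences around the cycle cancels the terms $h_k$ and gives
$$\Big|\sum_{s=1}^\lambda(k_s-k_{s+1})\,p^{i_s}\Big|<p.$$
The sum is a multiple of $p$. It is nonzero, because the coefficient of its lowest power of $p$ is not divisible by $p$. This contradiction proves the claim.

*The average increases.* Consider a solution while $0<|h|<\delta/2$. The closed loop is continuous there, so the solution is classical. Two absolutely continuous functions have equal derivatives almost everywhere on the set where they agree. So at almost every time $|\frac d{dt}h|\le V$, and
$$\tfrac d{dt}\Phi(y^i)\ge\dot h_k-V/L\qquad\text{for any $k$ with }y_k^i=\Phi(y^i).$$
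Such a $k$ has $|h_k|\le2\delta$, so $\dot h_k\ge-V$. If $i$ is not tied, then $\rho_k\ge\eta|h|$, so $w_k=1$ and $\dot h_k\ge\delta/2$. Averaging gives
$$\frac{d\Psi}{dt}\ge\frac\delta2-\frac pL\Big(V+\frac\delta2\Big)-\frac VL\ge\frac\delta2-\frac{3\delta}{16}-\frac\delta8>0.\tag{8}$$

A solution leaving $\mathcal C$ would have an interval $(t_0,t_1]$ on which $-\delta/2<h<0$, with $\Psi(t_0)=0>\Psi(t_1)$. This contradicts (8) and proves (i).

For (ii), multiply the weights by $1-\chi(2|h|/\varepsilon)$. They now vanish where $|h|\le\varepsilon/4$, so they are continuous everywhere. They are unchanged where $|h|\ge\varepsilon/2$. Let $\mathcal C_\varepsilon=\{\Psi\ge\varepsilon\}$, which has the stated inclusions. On $\{\Psi=\varepsilon\}$ we have $\varepsilon/2<h<\delta/2$. So (8) holds near this level set, and $\mathcal C_\varepsilon$ is forward invariant. ∎

All hard problems in Theorems 1–3 have $\delta=\frac14$ and admit $V=5$. On them, $160p+1$ evaluations suffice, however small $\varepsilon$ is. The shifts have $O(L\log p)$ bits, so on the linear problems the relaxed filters run in polynomial time.

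## VI. Conclusion

In the worst case, a filter for nested combinatorial logic can be exact, continuous, complete or efficient in any three of these four respects, but not in all four. The filter of [1] gives up completeness, and Proposition 1 gives up efficiency. Theorem 4 gives up continuity at corners or a thin layer of the safe set, and is efficient when $V/\delta$ is polynomially bounded. Having all four is impossible for pivot filters of bounded arity and for black-box filters, and for linear problems it is equivalent to P = NP. Two questions remain open: the correct exponent for non-monotone pivot filters, and whether the dependence on $V/\delta$ in Theorem 4 is necessary.
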